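# Exact Ranking by the Quantile General Index Is Equivalent to PosSLP

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the complexity of computing Sei's quantile general index exactly. For rational data, we find the whole ranking, including all ties, with polynomially many exact arithmetic operations, although the weights are usually irrational. Conversely, fix any rational acceptance ratio and let the number of variables grow. Even for 0/1 data, deciding which of two cases ranks higher is at least as hard as PosSLP, the sign problem for integers given by arithmetic circuits. Exact ranking and PosSLP are therefore equivalent under polynomial-time Turing reductions. The same equivalence holds for comparing two coordinates of a Nash bargaining solution on a rational polytope, an analytic center or a proportionally fair allocation. We also show that the weights of rational data sets are precisely the positive totally real algebraic numbers, and we bound the error of the smoothed index independently of the data.

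**Keywords:** analytic center; exact algorithm; general index; Nash bargaining; PosSLP

## 1. Introduction

Suppose that $n$ cases are scored on $d$ variables and that a fraction $\alpha$ of them is selected by a weighted sum of the scores. With equal weights, the selected group may have a lower average than the rest on some variable. Sei [1] observed this reversal for two of the 17 Sustainable Development Goals (SDGs). Building on [2], he introduced the quantile general index, whose weights minimize a convex function of the data. It removes the reversals when cases on the threshold are assigned at random.

The weights are easy to approximate, but an approximation need not determine the ranking. In Example 1 we give 0/1 data with two distinct index values whose relative difference is doubly exponentially small in $d$.

Section 6 of [1] asks for an exact algorithm, for the accuracy of a smoothed version of the index, and for a fast test of whether a reversal-free separation exists without randomization. Table 1 summarizes our answers. The first question is our main subject.

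**Table 1.** The computational questions of [1].

| Question | Answer | Location |
|---|---|---|
| Exact algorithm for rational data | Polynomially many arithmetic operations; polynomial time for unrestricted $d$ if and only if PosSLP is in P | Theorems 1 and 3 |
| Accuracy at tolerance $\varepsilon$ | Relative error $O(\sqrt\varepsilon)$ for fixed $\alpha$, uniformly in the data | Theorem 4 |
| Separability without randomization | NP-complete for $d=2$ and $\alpha=1/2$ | Proposition 2 |

An instance of PosSLP is a straight-line program that starts from 1 and uses $+,-,\times$. The question is whether the resulting integer is positive. Allender et al. [3] showed that polynomial time with a PosSLP oracle has exactly the power of polynomially many exact arithmetic operations. The problem lies in the counting hierarchy, and the comparison of sums of square roots reduces to it [3]. To our knowledge, it is not known to lie in NP.

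The index is dual to a Nash bargaining problem [4] on a polytope, and our algorithm handles every such problem given by rational inequalities. Exact polynomial algorithms are known for special families with rational solutions, such as linear Fisher markets [5,6]. In general, the ellipsoid method gives approximations [7]. PosSLP-hardness is known for semidefinite feasibility [8] and for Nash equilibria of three-player games [9]. In those problems the constraints or payoffs provide multiplication. Here the constraints are linear and the objective is a sum of logarithms. We are not aware of an earlier proof of either half of the equivalence for this class.

Several ideas come from earlier work. Newton's method and root bounds were combined with PosSLP in [3], and in [10] to classify the extinction problem for branching processes. Our additional difficulty is to find the active constraints. For this we adapt the constraint-fixing method of Tardos [11], which was extended in [12] to quadratic programs whose matrices have short entries. Our Hessians have exponentially long entries. In the hardness proof, we multiply very small numbers by means of a Taylor expansion, an idea used for nonconvex constraint problems in [13]. In a convex minimization, we must also control the effect of each output on its inputs.

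Section 2 gives the exact algorithm and identifies the possible weights. Section 3 proves hardness. Section 4 treats smoothing and separability, Section 5 gives applications, and Section 6 discusses the limits of the results. The longer proofs are in Appendix A.

## 2. Exact Computation for Rational Data

Let $\alpha\in(0,1)$ be rational. Throughout, the data $x_1,\dots,x_n\in\mathbb Q^d$ are assumed not to lie in a hyperplane. We write $|\cdot|$ for the Euclidean norm and $u^\pm=\max(\pm u,0)$. Reciprocals and positive and negative parts of vectors are taken coordinatewise. Put

$$
F(w,c)=-\sum_{i=1}^d\log w_i+\frac1n\sum_{t=1}^n\ell_\alpha(w\cdot x_t-c),
\qquad \ell_\alpha(u)=\frac{u^+}{\alpha}+\frac{u^-}{1-\alpha}. \tag{1}
$$

By Theorem 3 of [1], $F$ has a minimizer with $w>0$, and $w$ is unique. The optimal thresholds $c$ form the interval between the $\lceil n\alpha\rceil$-th and the $(\lfloor n\alpha\rfloor+1)$-th largest of the scores $w\cdot x_t$. We take its midpoint. The index is $g_t=w\cdot x_t-c$, and the positive group is $\{t:g_t>0\}$.

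**Definition 1.** *The* exact index problem *is to compute, from the data and $\alpha$, the signs in $\{-,0,+\}$ of all $g_t$ and all $g_s-g_t$.*

An *arithmetic operation* is an addition, subtraction, multiplication, division or comparison of rational numbers of any length. Polynomially many such operations can be performed in polynomial time with a PosSLP oracle, by storing numerators and denominators as straight-line programs.

We consider a more general problem. Let $P=\{z\in\mathbb R^m:Az\le b\}$ be bounded, with $A$ and $b$ integral. Let $\pi$ be the projection onto the first $d$ coordinates, and suppose that $Y=\pi P$ contains a positive vector. Given positive integers $\beta_i$, the *Nash problem* is

$$
\text{minimize } f(y)=-\sum_{i=1}^d\beta_i\log y_i\quad\text{subject to } y\in Y,\ y>0. \tag{2}
$$

Denote its unique solution by $y^*$, and put $w_i^*=\beta_i/y_i^*$. Among the positive points of $Y$, the solution is characterized by

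$$
w^*\cdot(y-y^*)\le0\qquad(y\in Y). \tag{3}
$$

To relate (1) and (2), let $Y$ be the set of mean differences

$$
y(J)=\frac1n\sum_t\Big(\frac{J_t}{\alpha}-\frac{1-J_t}{1-\alpha}\Big)x_t,
\qquad J\in[0,1]^n,\quad \sum_tJ_t=n\alpha .
$$

This is the projection of an explicit polytope in the variables $(y,J)$. The subgradient condition for (1) gives a feasible $J$ with $y(J)=1/w$, where $J_t=1$ if $g_t>0$ and $J_t=0$ if $g_t<0$. Such a $J$ maximizes $w\cdot y(J)$. By (3), the optimal weight equals $w^*$ for $\beta_i=1$.

**Theorem 1.** *Let a Nash problem and a rational affine function $\theta(y,w)$ be given, with total binary length $L$. The sign of $\theta(y^*,w^*)$ can be computed*

*(i) with $\mathrm{poly}(L)$ arithmetic operations;*

*(ii) with $2^{O(d)}\mathrm{poly}(L)$ bit operations.*

*The same bounds hold for the exact index problem.*

We first fix a constant. Linear programming gives a positive $y^0\in Y$ of polynomial length, and (3) gives $y_i^*\ge y_i^0/\sum_j\beta_j$. We can therefore compute an integer $H\ge2$ of polynomial length with the following properties.

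- **(H1)** $H$ bounds the numbers of rows and columns of $A$, the norms of its rows $A_j$, and the diameter of $P$. At a vertex of $P$, each slack $b_j-A_jz$ is either zero or at least $1/H$.
- **(H2)** Consider a feasible system of inequalities with left-hand sides among $\pm A_jz$ and $\pm z_i$, and arbitrary right-hand sides. A point that violates each inequality by at most $\rho$ is within distance $H\rho$ of a solution.
- **(H3)** The ball of radius $1/H$ about $y^*$ consists of positive vectors. On this ball, $\nabla^2f$ is $H$-Lipschitz and has eigenvalues in $[1/H,H]$.

Property (H1) follows from Cramer's rule. Property (H2) is Hoffman's bound; see Theorem 10.5 of [14].

The next two lemmas are proved in Appendix A. We write $|y|_Q^2=y^\top Qy$.

**Lemma 1.** *The number $\theta(y^*,w^*)$ is algebraic. If it is nonzero, its absolute value is at least $2^{-2^s}$, where $s=\lceil C(d+\log L)\rceil$ and $C$ is an absolute constant.*

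**Lemma 2.** *Let $u\in\mathbb Q^d$, and let $Q$ be a rational diagonal matrix with diagonal entries in $[1/H,H]$. The minimizer of $|y-u|_Q$ over $Y$ can be computed exactly with $\mathrm{poly}(L)$ arithmetic operations, regardless of the lengths of $u$ and $Q$.*

**Proof of Theorem 1.** The ellipsoid method minimizes a convex function over a convex body to accuracy $2^{-N}$ in time polynomial in $N$ and the input length ([7], Theorem 4.3.13). Apply it in the affine hull of $P$, continuing the logarithm linearly below half the lower bound on $\min_i y_i^*$. Since $f$ is strongly convex near $y^*$, we obtain $N$ digits of $y^*$ in time $\mathrm{poly}(L,N)$. Together with Lemma 1, this proves (ii).

For (i), use the same method to find a rational $y$ with $H^2|y-y^*|\le1/2$. Put $Q=\nabla^2f(y)$, and let $y'$ minimize over $Y$ the second-order Taylor polynomial of $f$ at $y$. Equivalently, $y'$ minimizes $|y'-2y|_Q$, so Lemma 2 computes it. The optimality conditions for $y'$ and $y^*$ give

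$$
\{\nabla f(y)+Q(y'-y)\}\cdot(y^*-y')\ge0,\qquad \nabla f(y^*)\cdot(y'-y^*)\ge0 .
$$

Adding them, we obtain

$$
|y'-y^*|_Q^2\le\{\nabla f(y^*)-\nabla f(y)-Q(y^*-y)\}\cdot(y'-y^*).
$$

By (H3), it follows that $H^2|y'-y^*|\le(H^2|y-y^*|)^2$. After $j$ such Newton steps, the error is at most $2^{-2^j}$.

The function $y\mapsto\theta(y,(\beta_i/y_i)_i)$ is $2^{\mathrm{poly}(L)}$-Lipschitz on the ball in (H3). Hence $O(d+\log L)$ steps determine $\theta(y^*,w^*)$ to within $2^{-2^s}/3$. We compute $2^{-2^s}$ by repeated squaring and compare the approximation with $\pm2^{-2^s}/2$. By Lemma 1, this gives the sign.

For the exact index problem, first find the signs of $w\cdot(x_s-x_t)$. The resulting order expresses $c$, and hence each $g_t$, as a rational linear function of $w$. ∎

The algorithm does not produce a formula for $w$. The next theorem, also proved in Appendix A, explains why. An algebraic number is *totally real* if all its conjugates are real.

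**Theorem 2.** *Fix a rational $\alpha\in(0,1)$. A positive number is a coordinate of the optimal weight of some rational data set if and only if it is a totally real algebraic number.*

Thus $\sqrt[3]{2}$ is never a weight, while some weights cannot be expressed by radicals.

## 3. Hardness for Binary Data

We now show that the PosSLP oracle is necessary.

**Theorem 3.** *Fix a rational $\alpha\in(0,1)$. PosSLP reduces in polynomial time, by a many-one reduction, to each of the following problems for data in $\{0,1\}^d$, where $d$ is part of the input.*

*(i) Given two cases with $g_s\ne g_t$, decide whether $g_s>g_t$.*

*(ii) Decide whether a given case belongs to the positive group.*

*Consequently, these problems and the exact index problem are equivalent to PosSLP under polynomial-time Turing reductions.*

The construction uses the logarithmic barrier of a tetrahedron,

$$
T(x,y,z)=-\log\{(1+x+y+z)(1+x-y-z)(1-x+y-z)(1-x-y+z)\}. \tag{4}
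$$

Its expansion at zero begins with $2(x^2+y^2+z^2)-8xyz$. Minimizing over $z$ therefore gives $z\approx2xy$. The effect of $z$ on $x$ has order $xy^2$, which is negligible compared with $x$ when $y$ is small. In Appendix A we connect such barriers into a circuit and prove the following.

**Proposition 1.** *From a straight-line program with value $N$, one can construct in polynomial time polynomially bounded integers $p$ and $M$, a vector $a\in\{1,1+1/M\}^p$, and a nonzero matrix $B$ with $p$ columns and entries in $\{0,\pm1\}$, with the following properties. The minimizer $\bar w$ of*

$$
-\sum_i\log w_i+a\cdot w\qquad\text{subject to } Bw=0,\ w>0
$$

*lies in $[1/2,2]^p$ and satisfies*

$$
1/\bar w=a+B^\top\lambda\quad\text{for some }\lambda\text{ with }\|\lambda\|_1\le1. \tag{5}
$$

*Moreover, $\bar w_1>\bar w_2$ if $N>0$, and $\bar w_1<\bar w_2$ otherwise.*

**Proof of Theorem 3.** We construct cases in $\{0,1\}^p\times\{0,-1\}^p$. Adding 1 to the last $p$ variables then gives binary data with the same index. Let $e_i$ be the unit vectors, let $B_k$ be the rows of $B$, and put $R=\lceil5M/\alpha\rceil$. Take

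- $2Ma_i$ copies of $(e_i,0)$ for each $i$;
- $R$ copies of $(e_i,-e_i)$ for each $i$;
- $R$ copies of $(B_k^+,-B_k^-)$ for each $k$;
- enough zero vectors to make their fraction exceed $\max(\alpha,1-\alpha)$.

These data have polynomial size and do not lie in a hyperplane. The zero vectors force $c=0$ for every choice of weights. Write the weight vector as $(n\alpha/M)(u,v)$. Up to an additive constant, (1) becomes

$$
-\sum_i\log(u_iv_i)+2a\cdot u+\frac{R\alpha}{M}\Big\{\sum_i\ell_\alpha(u_i-v_i)+\sum_k\ell_\alpha(B_k^+u-B_k^-v)\Big\}. \tag{6}
$$

At $u=v=\bar w$, every argument of $\ell_\alpha$ vanishes. The subdifferential of $(R\alpha/M)\ell_\alpha$ at zero contains $[-5,5]$. Choose the subgradients $2\lambda_k$ in the second sum, and

$$
\mu_i=-1/\bar w_i-2\sum_k\lambda_kB_{ki}^-\in[-4,4]
$$

in the first. The resulting subgradient of (6) vanishes in $v$ by the definition of $\mu_i$, and in $u$ by (5). Thus $(\bar w,\bar w)$ is the minimizer. Comparing the cases $(e_1,0)$ and $(e_2,0)$ proves (i).

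For (ii), replace one copy of $(e_1,0)$ by $(e_2,0)$, add the test case $(e_1,-e_2)$, and add zero vectors if necessary. Rescale the weights using the new $n$. Since $\alpha\ell_\alpha(r)=r+r^-/(1-\alpha)$, the objective is now (6) plus

$$
\frac{u_2-v_2}{M}+\frac{(u_1-v_2)^-}{M(1-\alpha)}. \tag{7}
$$

Let $F_1$ be (6) plus the first term of (7). Replacing $\mu_2$ by $\mu_2-1/M$ shows that $(\bar w,\bar w)$ is the unique minimizer of $F_1$.

If $N>0$, the second term of (7) vanishes at this point. The point therefore remains optimal, and the test case is positive. Conversely, suppose that the test case is positive at the optimum. The second term then vanishes near the optimum, which is thus a local and hence global minimizer of $F_1$. It follows that $\bar w_1>\bar w_2$, so $N>0$.

The final assertion follows from Theorem 1(i). ∎

**Example 1.** Fix $\alpha$ and $K\ge1$. Apply the construction to the chain of $K$ squarings in Appendix A.3, with no program after it and with $\Delta=4$. There are $2K+4$ gates, so we obtain binary data with $d=16K+32$ and $n=O(d^2)$. By (A6), the last signal $\xi$ satisfies $0<4\xi\le2^{-2^K}$. The two compared cases have

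$$
1<\frac{g_s}{g_t}=\frac{1+\xi}{1-\xi}<1+2^{-2^{d/16-2}}.
$$

Hence the doubly exponential dependence on $d$ in Lemma 1 cannot be avoided.

## 4. Practical Implementation

For numerical work, Sei replaces $\ell_\alpha$ in (1) by its Moreau envelope

$$
\ell_{\alpha,\varepsilon}(u)=\min_z\Big\{\ell_\alpha(z)+\frac{(z-u)^2}{2\varepsilon}\Big\}.
$$

A minimizer exists by Theorem 4 of [1]. Let $w^\varepsilon$ and $g^\varepsilon$ be its weight and index. The error in the weights has a bound that depends on neither the data nor their dimensions.

**Theorem 4.** *For every $\varepsilon>0$,*

$$
\sum_{i=1}^d\frac{(w_i-w_i^\varepsilon)^2}{w_iw_i^\varepsilon}\le\frac{\varepsilon}{4\alpha(1-\alpha)}. \tag{8}
$$

**Proof.** There are $q_t\in\partial\ell_\alpha(g_t)$ with $\sum_tq_t=0$ and $1/w=n^{-1}\sum_tq_tx_t$. The same equations hold for $w^\varepsilon$ and $q_t^\varepsilon=\ell'_{\alpha,\varepsilon}(g_t^\varepsilon)$. Also, $q_t^\varepsilon\in\partial\ell_\alpha(g_t^\varepsilon-\varepsilon q_t^\varepsilon)$. By monotonicity of the subdifferential, the left side of (8) is

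$$
-\frac1n\sum_t(q_t-q_t^\varepsilon)(g_t-g_t^\varepsilon)
\le\frac\varepsilon n\sum_t(q_t-q_t^\varepsilon)q_t^\varepsilon
\le\frac{\varepsilon}{4n}\sum_tq_t^2 .
$$

Averaging $(1/\alpha-q_t)(q_t+1/(1-\alpha))\ge0$ gives $n^{-1}\sum_tq_t^2\le1/\{\alpha(1-\alpha)\}$. ∎

**Example 2.** The SDG analysis in [1] uses $\alpha=10/163$ and $\varepsilon=0.001$. The right side of (8) is then less than $0.0044$. Every weight of the smoothed problem is within a factor $1.07$ of the exact weight.

The third question of [1] has an elementary negative answer, unless P = NP.

**Proposition 2.** *For bivariate integer data, it is NP-complete to decide whether the cases can be split into two equal groups so that the first has the larger average on both variables.*

**Proof.** Membership in NP is clear. Given integers $h_1,\dots,h_{2k}$ with sum zero, it is NP-complete to decide whether some $k$ of them sum to zero. This is the equal-cardinality partition problem ([15], SP12) after centering.

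Take the cases $(2h_t,-2h_t)$, $(1,1)$ and $(-1,-1)$. Their total is zero, so a group of $k+1$ cases qualifies exactly when both coordinates of its sum are positive. Adding the coordinates shows that it must contain $(1,1)$ and omit $(-1,-1)$. The condition on its other $k$ cases is $|2\sum h_t|<1$, that is, $\sum h_t=0$. ∎

## 5. Application to Bargaining, Markets and Mixtures

Consider the following vectors, defined by a rational matrix $C$ and a rational vector $h$ where these appear.

- **(a)** The Nash bargaining solution (2).
- **(b)** The analytic center of a bounded set $\{y\ge0:Cy=h\}$ containing a positive point. This is the maximizer of $\sum_i\log y_i$ on the set.
- **(c)** The proportionally fair allocation [16], which maximizes $\sum_i\beta_i\log y_i$ subject to $Cy\le h$. Here $C\ge0$ has no zero column and $h>0$. It is also the vector of equilibrium utilities in a Fisher market with Leontief utilities and budgets $\beta_i$ [17].
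- **(d)** The vector of fitted likelihoods in maximum likelihood estimation of mixing proportions. It maximizes $\sum_i\log y_i$ over the convex hull of the rows of $C$. Here $C_{ki}\ge0$ is the likelihood of observation $i$ under component $k$, and no column is zero.

**Corollary 1.** *In each of (a)–(d), deciding whether one given coordinate exceeds another is equivalent to PosSLP under polynomial-time Turing reductions. So is deciding whether a given resource constraint is tight in (c). Hardness holds with all $\beta_i=1$ and with polynomially bounded numerators and denominators.*

**Proof.** All four are Nash problems, so Theorem 1 gives the upper bounds.

For hardness, use Proposition 1. Equation (5) gives $a\cdot\bar w=p$ and shows that $\bar w$ is the analytic center of $\{y\ge0:By=0,\ a\cdot y=p\}$. This settles (a) and (b).

Let $C$ have the nonnegative rows $a\pm B_k$. Each has inner product $p$ with $\bar w$. By (5), $1/\bar w$ is a convex combination of these rows. Condition (3) now shows that $\bar w$ solves (c) with all capacities equal to $p$, and that $1/\bar w$ solves (d).

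Finally, add the constraint $(a+e_1-e_2)\cdot y\le p$ to (c). If $N\le0$, it is slack at the unchanged optimum. If $N>0$, it excludes the old optimum and must be tight at the new one. ∎

## 6. Discussion

We showed that exact ranking by the quantile general index has the same power as exact arithmetic, even for binary data. The algorithm of Theorem 1(i) may create numbers of exponential length. By Theorem 3, a polynomial bound on bit operations for unrestricted $d$ exists if and only if PosSLP is in P. For $d=O(\log L)$, Theorem 1(ii) gives polynomial time unconditionally.

The hard instances involve extremely close ties. They do not prevent accurate approximation of the weights, as Theorem 4 shows.

Our count of arithmetic operations depends on the length of the data entries. We do not know whether it can be made polynomial in $n$ and $d$ alone. We have also not addressed the relation with the h-index raised in [1].

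## Appendix A. Proofs

### A.1. Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** The point $y^*$ lies in the relative interior of a face of $Y$. Choose affinely independent vertices $v_0,\dots,v_k$ that span this face. They are projections of vertices of $P$, so they have polynomial length. By strict convexity, $(y^*,w^*)$ is the only real pair for which

$$
y=v_0+\sum_{j=1}^kt_j(v_j-v_0),\qquad w\cdot(v_j-v_0)=0,\qquad y_iw_i=\beta_i \tag{A1}
$$

holds for all $i,j$, with some $t\in\mathbb R^k$ and with $y>0$.

The singleton $\{\theta(y^*,w^*)\}$ is thus defined by an existential formula with $O(d)$ variables and polynomials of degree at most two. Quantifier elimination ([18], Theorem 14.16) gives an equivalent quantifier-free formula whose integer coefficients have length $2^{O(d)}\mathrm{poly}(L)$. Since it defines a single point, that point is a root of one of its nonzero polynomials. Cauchy's bound on nonzero roots completes the proof. ∎

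**Proof of Theorem 2.** Necessity is an instance of the reality of critical points of products of linear forms [19]. Apply any complex embedding of the number field generated by the solution of (A1). The equations remain valid, and so the images $y$ and $w$ satisfy

$$
0=\operatorname{Im}y\cdot\operatorname{Im}w=-\sum_i\beta_i\frac{(\operatorname{Im}y_i)^2}{|y_i|^2}.
$$

Hence both are real.

Conversely, let $\theta>0$ be totally real, with monic minimal polynomial $\chi$ and conjugates $\theta_1<\dots<\theta_k$. Choose rationals $r_0<\theta_1<r_1<\dots<\theta_k<r_k$, one of which is zero. By interlacing,

$$
\frac{\chi(x)}{\prod_j(x-r_j)}=\sum_j\frac{m_j}{x-r_j}
$$

with positive rational $m_j$. Multiply the $m_j$ by a common denominator to make them integers. Then $\sum_jm_j/(\theta-r_j)=0$.

For $(u,v)\in\mathbb R^2$, form the vector having $m_j$ coordinates equal to $\operatorname{sgn}(\theta-r_j)(u-r_jv)$ for each $j$. These vectors form a rational subspace $V=\ker B$. The vector $\bar w$ corresponding to $(\theta,1)$ is positive and has $\theta$ as a coordinate. On $V$, the inner product with $1/\bar w$ equals $v\sum_jm_j$. Therefore $1/\bar w+V^\perp$ is a rational affine space. It contains a positive vector, and hence a positive rational vector $a$. Write $1/\bar w=a+B^\top\lambda$.

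Take the cases $a_ie_i$ and $RB_k$, and enough zero vectors to force $c=0$. After writing the weight as $n\alpha u$, the objective is, up to a constant,

$$
-\sum_i\log u_i+a\cdot u+R\alpha\sum_k\ell_\alpha(B_ku).
$$

For an integer $R\ge\|\lambda\|_\infty/\alpha$, zero is a subgradient at $\bar w$. Multiplying all the data by $n\alpha$ makes $\bar w$ the optimal weight. ∎

### A.2. Proof of Lemma 2

We use two published results.

- A rational linear program can be solved with a number of arithmetic operations polynomial in the length of its constraint matrix, independently of its objective and right-hand side ([11]; [14], Chapter 15). This also applies to its dual.
- A rational convex quadratic program can be solved exactly in time polynomial in its total length [20].

Let $y^\circ$ be the required minimizer. We maintain a set $E$ of rows such that $y^\circ\in\pi(P\cap S)$, where $S=\{z:A_jz=b_j,\ j\in E\}$. Initially $E$ is empty. Each round either finds $y^\circ$ or lowers $\dim S$, so there are at most $m+1$ rounds.

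*Step 1: find the scale.* Compute by linear algebra the $Q$-orthogonal projection $u'$ of $u$ onto $\pi S$. Then $y^\circ$ is also the $Q$-nearest point to $u'$ in $\pi(P\cap S)$. In particular,

$$
|y-y^\circ|_Q^2\le|y-u'|_Q^2-|y^\circ-u'|_Q^2\qquad(y\in\pi(P\cap S)). \tag{A2}
$$

By linear programming, find $z^0\in P\cap S$ that minimizes $\delta=\|\pi z^0-u'\|_\infty$. If $\delta=0$, return $u'$.

Otherwise, $|\pi z^0-u'|_Q\le H\delta$, and (A2) gives $|\pi z^0-y^\circ|\le H^2\delta$. By (H2), there is $z^\circ\in P\cap S$ with $\pi z^\circ=y^\circ$ and $|z^\circ-z^0|\le H^3\delta$.

*Step 2: approximate at this scale.* Put $e=(\pi z^0-u')/\delta$ and $s_j=\min\{(b_j-A_jz^0)/\delta,H^5\}\ge0$. The point $\zeta^\circ=(z^\circ-z^0)/\delta$ minimizes $\varphi(\zeta)=|\pi\zeta+e|_Q^2$ subject to

$$
A_j\zeta=0\ \ (j\in E),\qquad A_j\zeta\le s_j\ \ (j\notin E),\qquad\|\zeta\|_\infty\le H^3 .
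$$

The cap $H^5$ has no effect inside this box.

Round $s_j$ down, and round the entries of $Q$ and $e$ up, to multiples of $2^{-N}$. These numbers are bounded by $H^5$, so bisection rounds each in $O(N+\log H)$ operations. The rounded feasible set contains zero and is contained in the original one. By (H2), it contains a point within $H2^{-N}$ of $\zeta^\circ$. On the box, $\varphi$ is $H^{O(1)}$-Lipschitz, and rounding changes it by at most $H^{O(1)}2^{-N}$.

Solve the rounded program exactly. Its solution $\tilde\zeta$ satisfies $\varphi(\tilde\zeta)-\varphi(\zeta^\circ)\le H^{O(1)}2^{-N}$. By (A2), a suitable $N=O(\log H)$ ensures that $\tilde y=\pi(z^0+\delta\tilde\zeta)$ satisfies

$$
|\tilde y-y^\circ|\le H^{-9}\delta .
$$

*Step 3: find a tight constraint.* Put $\nu^\circ=Q(u'-y^\circ)/\delta$ and $\tilde\nu=Q(u'-\tilde y)/\delta$. Then $|\tilde\nu-\nu^\circ|\le H^{-8}$, and $z^\circ$ maximizes $\nu^\circ\cdot\pi z$ on $P\cap S$.

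Maximize the known function $\tilde\nu\cdot\pi z$ on $P\cap S$, and let $\omega$ be the maximum. Let $U$ be the set of rows that are not constant on $S$; the other rows are redundant there. The dual program gives $\lambda_j\ge0$ with

$$
\omega-\tilde\nu\cdot\pi z=\sum_{j\in U}\lambda_j(b_j-A_jz)\qquad(z\in S). \tag{A3}
$$

Let $\rho=|u'-y^\circ|\ge\delta$. By (H2), some $z^1\in S$ has $\pi z^1=u'$ and $|z^1-z^\circ|\le H\rho$. Subtracting (A3) at these two points gives

$$
\frac{\rho}{2H}\le\frac{\rho^2}{H\delta}-H^{-8}\rho\le\tilde\nu\cdot(u'-y^\circ)=\sum_{j\in U}\lambda_jA_j(z^1-z^\circ).
$$

Thus $U$ is nonempty, and by (H1) the largest multiplier $\lambda_k$ is at least $1/(2H^4)$.

Let $z$ be any vertex of $P\cap S$ that maximizes $\nu^\circ\cdot\pi z$. At this vertex, the left side of (A3) is at most $|\tilde\nu-\nu^\circ|\operatorname{diam}P\le H^{-7}$. Hence

$$
b_k-A_kz\le2H^{-3}<1/H .
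$$

Since $P\cap S$ is a face of $P$, (H1) shows that this slack is zero. The point $z^\circ$ is a convex combination of such vertices, so $A_kz^\circ=b_k$. Adding $k$ to $E$ preserves $y^\circ\in\pi(P\cap S)$ and lowers $\dim S$. ∎

### A.3. Proof of Proposition 1

*The network.* Extend the program so that its last value is $2N-1$. Write its values as $N_0=1,N_1,\dots,N_D$. Then $N_D\ne0$, and $N_D>0$ exactly when $N>0$.

Put $v^{(j)}=(N_0,\dots,N_j)$. Each coordinate of $v^{(j)}$ is a sum of at most two signed products of two coordinates of $v^{(j-1)}$. Indeed, copying is $N_iN_0$, and addition or subtraction is $N_iN_0\pm N_kN_0$.

Let $K=2D+4$. We introduce real variables $\xi_z$, called *signals*, on levels $0,\dots,K+D$. Each of the levels $0,\dots,K$ has one signal, and the formula assigned to each of these after the first is the square of its predecessor. Level $K+j$ has one signal for each coordinate of $v^{(j)}$, with the formulas just described. Let $\xi_0$ be the signal on level zero. The *output* is the signal for $N_D$ on the last level.

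For each term $\sigma\xi_x\xi_y$ in the formula for $z$, where $\sigma=\pm1$, create a *gate* with the three slots $(\xi_x,\xi_y,\sigma\xi_z)$. Add *padding gates* $(\xi_z,0,0)$, at least one for each signal, until every signal occupies the same number $\Delta$ of slots. Let $\Phi(\xi)$ be the sum of the barriers (4) over all gates. The network has polynomial size.

**Lemma A1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $0<\|\xi\|_\infty\le c_0/\Delta$ and that $\partial\Phi/\partial\xi_z=0$ for every signal other than $\xi_0$. Then the output is nonzero and has the sign of $N_D$.*

**Proof.** The product in (4) is the symmetric polynomial

$$
\Pi=1-2(x^2+y^2+z^2)+8xyz+x^4+y^4+z^4-2(x^2y^2+y^2z^2+z^2x^2).
$$

If $|x|,|y|,|z|\le r\le1/10$, then

$$
\frac14\partial_zT=\frac{z-2xy+z(x^2+y^2-z^2)}{\Pi}=z-2xy+O\big(r^2(|z|+|xy|)\big),
$$

with an absolute implied constant.

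Let $m_l$ be the largest absolute value of a signal on level $l$, with $m_{K+D+1}=0$. Put $r_l=\max(m_{l-1},m_l,m_{l+1})$. For a signal $z$ on level $l\ge1$, sum the last formula over its $\Delta$ slots. This gives

$$
\Big|\xi_z-\frac2\Delta\sum\sigma\xi_x\xi_y\Big|
\le2m_lm_{l+1}+Cr_l^2(m_l+m_{l-1}^2), \tag{A4}
$$

where the sum runs over the terms in the formula for $z$ and $C$ is absolute.

For small $c_0$, the terms containing $m_l$ on the right can be absorbed, and we obtain $m_l\le4m_{l-1}^2$. In particular $r_l=m_{l-1}$, and $m_0>0$ because $\xi\ne0$. Substituting back into (A4), we get

$$
\Big|\xi_z-\frac2\Delta\sum\sigma\xi_x\xi_y\Big|\le C_1m_{l-1}^4 \tag{A5}
$$

with an absolute $C_1$. Decrease $c_0$ so that $c_0\le1/8$ and $C_1c_0\le1$.

On each of the levels $l=1,\dots,K$, the signal is at least $m_{l-1}^2(2/\Delta-C_1m_{l-1}^2)$, which is positive by induction. Also $4m_l\le(4m_0)^{2^l}$. Hence the signal $\eta$ on level $K$ satisfies

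$$
0<4\eta\le2^{-2^K}. \tag{A6}
$$

Define $s_0=\eta$ and $s_j=2s_{j-1}^2/\Delta$, so that $0<s_j\le\eta$. Divide the signals on level $K+j$ by $s_j$, and let $E_j$ be the maximum-norm distance of the resulting vector from $v^{(j)}$. Then $E_0=0$.

Put $\Lambda=2^{2^D}$, which is at least $1+\max_j|N_j|$. If $E_{j-1}\le1$, then (A5) gives

$$
E_j\le4\Lambda E_{j-1}+\frac{C_1(s_{j-1}\Lambda)^4}{s_j}\le4\Lambda E_{j-1}+\eta\Lambda^4 ,
$$

where we used $C_1\Delta\eta\le1$. Since $(2^D+3)(D+4)<2^K$, (A6) gives $\eta(5\Lambda)^{D+4}<1$. By induction,

$$
E_j\le\eta\Lambda^4(5\Lambda)^j<1\qquad(j\le D).
$$

As $|N_D|\ge1$, the output has the required sign. ∎

*The linear constraints.* Give each gate four weights, and let $p$ be their total number. Apply to the weights of each gate the orthogonal matrix

$$
\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.
$$

Call the first new coordinate the *scale*, and associate the other three with the slots. Impose the following equations: all scales agree; all slots of the same signal agree, up to their signs $\sigma$; and the zero slots vanish. In each class of agreeing coordinates, choose one representative and equate every other coordinate to it.

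Write these equations as $Bw=0$. An equation between the two input slots of one gate already has coefficients in $\{0,\pm1\}$. Every other equation has such coefficients after multiplication by 2. Each equation contains a new coordinate that appears in no other equation, with a coefficient of absolute value at least one. Therefore

$$
\|\lambda\|_1\le\sqrt p\,|\lambda|\le\sqrt p\,|B^\top\lambda|\qquad\text{for all }\lambda. \tag{A7}
$$

For a positive $w\in\ker B$, there are $\tau>0$ and signals $\xi$ such that a gate with slots $(x,y,z)$ has the weights

$$
\tau\,(1+x+y+z,\ 1+x-y-z,\ 1-x+y-z,\ 1-x-y+z).
$$

*The objective.* Let $M=\lceil\max(16p,4\Delta^2/c_0^2)\rceil$. Choose a padding gate of $\xi_0$, and let $I$ consist of its last two weights. Put $a_i=1+1/M$ for $i\in I$ and $a_i=1$ otherwise.

The objective is strictly convex and coercive, and the all-ones vector $\mathbf 1$ is feasible. Thus $\bar w$ exists, and $1/\bar w-a=B^\top\lambda$ for some $\lambda$. Taking the inner product with $\bar w-\mathbf 1\in\ker B$ gives

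$$
\sum_i\frac{(\bar w_i-1)^2}{\bar w_i}=\frac1M\sum_{i\in I}(1-\bar w_i)\le\frac2M .
$$

It follows that $\bar w\in[1/2,2]^p$, and that $|\bar w-\mathbf 1|$ and $|1/\bar w-\mathbf 1|$ are at most $2/\sqrt M$. Hence $|B^\top\lambda|\le4/\sqrt M$, and (A7) proves (5).

At $\bar w$ we have $\tau\ge1/2$. A slot of $\xi_z$ has the orthonormal coordinate $\pm2\tau\xi_z$, so $\|\xi\|_\infty\le2/\sqrt M\le c_0/\Delta$. In terms of $(\tau,\xi)$, the objective is

$$
p(\tau-\log\tau)+\Phi(\xi)+\frac{2\tau}{M}(1-\xi_0).
$$

At its minimum, $\partial\Phi/\partial\xi_0=2\tau/M$, and all other partial derivatives of $\Phi$ vanish. Since $\nabla\Phi(0)=0$, we have $\xi\ne0$. Lemma A1 therefore applies.

Finally, number the weights so that $w_1$ and $w_2$ are the first and third weights of a padding gate of the output. Then $\bar w_1-\bar w_2$ is $2\tau$ times the output, and so has the sign of $2N-1$. ∎
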